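# EXCEPTIONAL INPUTS IN SEQUENTIAL CONDITIONAL QUANTILE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest neighbour Robbins–Monro algorithm of Labopin-Richard, Gamboa and Garivier estimates a conditional quantile at every input from a single sample. We ask whether one run converges at all inputs. For monotone parameters, it does so if and only if $\sum\gamma_nk_n/n=\infty$, $\gamma_n\log n\to0$ and the number $k_n$ of neighbours tends to infinity, however slowly. The convergence is then uniform. With a fixed number $k$ of neighbours and suitable steps, the algorithm is still consistent at each given input, but on dense random sets it converges to quantiles of the wrong level. These levels fill a Kullback–Leibler ball of radius $\log\frac{k}{k-1}$, in every dimension. We compute the Hausdorff dimensions of these sets and the limit of the uniform error. We also show that no other use of the selected observations removes the phenomenon.

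## 1. Introduction

A surrogate for a computer code is often evaluated at inputs chosen after the data have been seen, for instance when it is optimized. Consistency at each fixed input gives no guarantee for such a use.

### 1.1. Stochastic code

Let $Y=g(X,\varepsilon)$ be the real output of a code with input $X\in\mathbb R^d$ and an independent, unobserved seed $\varepsilon$. Write $q_u(x)$ for the quantile of level $u$ of $g(x,\varepsilon)$. Given $\alpha\in(0,1)$ and independent copies $(X_n,Y_n)$ of $(X,Y)$, one wants to estimate the function $\theta^*=q_\alpha$.

### 1.2. The algorithm

Let $r_n(x)$ be the $k_n$-th smallest of the distances $\|X_i-x\|$, $i<n$, with $r_n(x)=\infty$ if $k_n\ge n$. We say that observation $n$ is *accepted at* $x$ when
$$I_n(x):=\mathbf 1_{\|X_n-x\|\le r_n(x)}$$
equals 1. Up to a shift in the index of $k_n$, the algorithm introduced by Labopin-Richard, Gamboa and Garivier in [13] is
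$$\theta_0(x)=\theta_0\in\mathbb R,\qquad \theta_n(x)=\theta_{n-1}(x)-\gamma_n\big(\mathbf 1_{Y_n\le\theta_{n-1}(x)}-\alpha\big)I_n(x).\tag{1}$$

It was designed to serve all inputs with one sample. However, the convergence theorem of [13] concerns a fixed $x$, and its null set depends on $x$. This suggests our question: **does a single run converge at every input, and if it does not, what happens at the exceptional ones?**

Non-recursive nearest neighbour quantiles are studied by Bhattacharya and Gangopadhyay in [4]. For nearest neighbour regression, Devroye proves uniform consistency in [5] when $k_n/\log n\to\infty$, and Jiang gives uniform finite-sample bounds in [10] when $k_n$ is at least of order $\log n$. Devroye and Wise analyse a different recursive nearest neighbour estimate in [7]. We shall see that the recursion (1) is not subject to the logarithmic barrier on $k_n$.

The closest precedent for our dimension formulas comes from random coverings. Fan in [8], and Barral and Fan in [1], compute the dimension of the set of points of the circle covered by an atypical number of independent random arcs. In our setting the covering sets $\{x:I_n(x)=1\}$ depend on the whole past. For $k_n=1$ they are the cells created by the incremental construction of a Voronoi diagram. Har-Peled and Raichel show in [9] that, in the plane, every point lies in $O(\log n)$ of these cells with high probability. For our random inputs we obtain the exact constant.

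Section 2 states the results and Section 3 works out an example. Section 4 lists what remains open. Complete proofs are in Section 5.

## 2. Main results

### 2.1. Notations and assumptions

The following assumptions are in force throughout.

**Assumption A1.** The law $\mu$ of $X$ is carried by a compact convex set $\mathcal X$ with nonempty interior. Its density is bounded above and away from zero on $\mathcal X$.

**Assumption A2.** The map $(u,x)\mapsto q_u(x)$ is continuous on $(0,1)\times\mathcal X$ and strictly increasing in $u$.

The output need not be bounded or have a density.

**Assumption A3.** The integers $k_n\ge1$ are nondecreasing and $k_n/n\to0$. The steps $\gamma_n>0$ are nonincreasing.

By A2 we can write $Y_n=q_{U_n}(X_n)$, where the *levels* $U_n$ are independent, uniform on $(0,1)$, and independent of the inputs. We work on $\Omega=(\mathcal X\times(0,1))^{\mathbb N}$ with its natural filtration $(\mathcal F_n)$. Set
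$$N_n(x)=\sum_{j\le n}I_j(x),\qquad p_n=\min(1,k_n/n),\qquad m_n=\sum_{j\le n}p_j,$$
$$K(\alpha,u)=\alpha\log\frac\alpha u+(1-\alpha)\log\frac{1-\alpha}{1-u},\qquad \rho(u)=e^{-K(\alpha,u)}.$$
Hausdorff dimension is written $\dim$, and a negative dimension means that the set is empty. The positive constants $c,C$ may change from line to line.

### 2.2. A.s. convergence at one input and at all inputs

**Theorem 2.1.**

1) *Fix $x\in\mathcal X$. Almost surely $\theta_n(x)\to\theta^*(x)$ for every $\theta_0$ if and only if*
$$\sum_n\frac{\gamma_nk_n}{n}=\infty\quad\text{and}\quad\gamma_n\log m_n\to0.\tag{P}$$

2) *Almost surely $\sup_x|\theta_n(x)-\theta^*(x)|\to0$ for every $\theta_0$ if and only if*
$$\sum_n\frac{\gamma_nk_n}{n}=\infty,\qquad\gamma_n\log n\to0\quad\text{and}\quad k_n\to\infty.\tag{U}$$
*If* (U) *fails, then almost surely there are $\theta_0$ and $x$ such that $\theta_n(x)\not\to\theta^*(x)$.*

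**Sketch of proof.** A polynomial number of inputs represents all of them, up to a bounded number of updates. Between times $a$ and $b$, a union bound therefore costs $C\log a+C\log(b/a)$. The steps absorb the first term when $\gamma_a\log a\to0$, and the drift absorbs the second when $k_n\to\infty$. Necessity follows from long runs of high levels, Baire's theorem, and Theorem 2.2 below.

**Comments on the parameters.** For $k_n=\lfloor n^\beta\rfloor$ with $0<\beta<1$ and $\gamma_n=n^{-\gamma}$, both conditions reduce to $0<\gamma\le\beta$. Thus the restriction $\gamma>1/2$ of [13] can be dropped, even for uniform convergence. (The version of December 2015 states this restriction as necessary, while the later version claims only sufficiency.) The steps $\gamma_n=1/(\log n\log\log n)$, for $n$ large, satisfy (P) for every $(k_n)$ and satisfy (U) for every unbounded $(k_n)$.

**Comparison with other results.** Part 1 adapts the classical logarithmic step condition of stochastic approximation (see Benaïm [2]) to the clock $m_n$. It is included for contrast with part 2.

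Part 2 fails for the non-recursive estimator of [4], which is not uniformly consistent when $k_n=o(\log n)$. Indeed, by Lemma 5.1, $\lfloor\sqrt n\rfloor$ well separated inputs then have disjoint sets of neighbours. Each set has all its levels above a given $v\in(\alpha,1)$ with probability $n^{-o(1)}$, so with high probability one of them does.

### 2.3. Wrong limits

In the rest of Section 2, $k_n=k$ is constant. Condition (P) then reads $\sum\gamma_n/n=\infty$ and $\gamma_n\log\log n\to0$. Define
$$E_u=\{x\in\mathcal X:\ \theta_n(x)\to q_u(x)\}.$$

**Theorem 2.2.** *Assume* (P), *and let $u\in(0,1)$. Almost surely, for every $\theta_0$ and every nonempty relatively open $O\subset\mathcal X$,*
$$\dim(E_u\cap O)=d\left[1-k+k\Big(\frac u\alpha\Big)^{\alpha}\Big(\frac{1-u}{1-\alpha}\Big)^{1-\alpha}\right].\tag{2}$$
*The upper bound holds almost surely for all $u$ at once.*

The bracket equals $1-k(1-\rho(u))$. Hence $E_u$ is dense if
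$$K(\alpha,u)<\log\frac{k}{k-1},$$
and it is empty under the opposite strict inequality. This threshold does not depend on the code, the input law, the dimension or the steps. For $k=1$ it is infinite.

**Sketch of proof.** At time $n$, about $n$ inputs can be told apart. At each of them, the accepted levels have empirical $\alpha$-quantile near $u$ with probability about $n^{-k(1-\rho(u))}$. A first moment argument gives the upper bound, and Theorem 2.3 gives the lower bound.

**Corollary 2.1.** *Let $k\ge2$, and let $u^-<\alpha<u^+$ solve $K(\alpha,u)=\log\frac k{k-1}$. If $\sum\gamma_n/n=\infty$ and $\gamma_n\log n\to0$, then almost surely*
$$\lim_n\|\theta_n-\theta^*\|_\infty=\max\big(\|q_{u^+}-\theta^*\|_\infty,\ \|q_{u^-}-\theta^*\|_\infty\big).$$

### 2.4. The sample seen from an exceptional input

For a Borel function $w:(0,1)\to(0,\infty)$, put
$$\bar w=\int_0^1w,\qquad h(w)=\int_0^1(w\log w-w+1),$$
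and suppose $h(w)<\infty$. Let $P_n(x)=\mu(B(x,r_n(x)))$ and $V_n(x)=\mu(B(x,\|X_n-x\|))$. Define
$$\Lambda_n(x)=\begin{cases}w(U_n)\big(V_n(x)/P_n(x)\big)^{\bar w-1}&\text{if }I_n(x)=1\text{ and }X_n\ne x,\\ 1&\text{otherwise,}\end{cases}\qquad M_n(x)=\prod_{j\le n}\Lambda_j(x).\tag{3}$$

Given $\mathcal F_{n-1}$ and $I_n(x)=1$, the variables $V_n(x)/P_n(x)$ and $U_n$ are independent and uniform. Since $\int_0^1t^{\bar w-1}dt=1/\bar w$, the sequence $M_n(x)$ is an $(\mathcal F_n)$-martingale of mean one. Let $\mathbb Q^w_x$ be the probability on $\Omega$ with density $M_n(x)$ on each $\mathcal F_n$.

Under $\mathbb Q_x^w$, the levels accepted at $x$ are independent with density $w/\bar w$, and $N_n(x)\sim k\bar w\log n$ (Lemma 5.7). The next theorem says that the *unmodified* sample contains inputs which behave in this way.

**Theorem 2.3.** *Suppose $kh(w)<1$. Let $A\subset\mathcal X\times\Omega$ be a Borel set such that $\mathbb Q^w_x\{\omega:(x,\omega)\in A\}=1$ for every $x$. Then for $\mathbb P$-almost every $\omega$ and every nonempty relatively open $O\subset\mathcal X$,*
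$$\dim\{x\in O:(x,\omega)\in A\}\ge d\,(1-kh(w)).$$

**Sketch of proof.** We integrate $M_n(x)$ in $x$ and pass to the limit, following Kahane and Peyrière [11, 12]. The second moment is truncated as in Berestycki's treatment of Gaussian chaos [3]. What is specific to our problem is the factor (3). It changes the law of the next observation only inside the current acceptance ball, and it preserves the mass of that ball. Hence $M_n(x)M_n(y)$ evolves as a martingale once the balls of $x$ and $y$ are disjoint.

The first consequence is that the failure lies in the selection of the observations. Call *local rule* any sequence $\hat\theta_n(x)$ of Borel functions of $x$ and of the triples $(j,X_j,Y_j)$, $j\le n$, accepted at $x$. Examples include averaged iterates of (1), steps adapted to the accepted data, and empirical quantiles of the accepted outputs.

**Corollary 2.2.** *Suppose that a local rule converges almost surely to $\theta^*(x)$ at each fixed $x$, for every code satisfying A2. Then for every such code, almost surely, the set of inputs where the rule converges to a wrong value has dimension $d$.*

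**Corollary 2.3.**

1) *Let $0\le c_k^-<c_k^+$ be the solutions of $c\log(c/k)-c+k=1$. Almost surely,*
$$\frac{\min_xN_n(x)}{\log n}\to c_k^-,\qquad\frac{\max_xN_n(x)}{\log n}\to c_k^+.$$

2) *Let $\pi$ be a positive probability density on $(0,1)$ with $H=\int\pi\log\pi<\infty$. Almost surely, the set of inputs where the empirical law of the accepted levels converges weakly to $\pi$ has dimension $d(1-k+ke^{-H})$.*

**Comments on the constants.** We have $c_1^+=e$, so the most covered point of $\mathcal X$ lies in $(e+o(1))\log n$ incremental Voronoi cells, in every dimension. The value $c_2^+\approx4.311$ is Devroye's constant for the height of a random binary search tree [6]. The function in part 1 is the Poisson rate function, which also governs the covering numbers in [8].

## 3. An example

The first code simulated in [13] is $g(x,\varepsilon)=x^2+\varepsilon$, with $X$ uniform on $[0,1]$ and $\varepsilon$ uniform on $[-\frac12,\frac12]$. Here $q_u(x)=x^2+u-\frac12$. Take $\alpha=\frac12$, a fixed $k\ge2$, and $\gamma_n=1/(\log n\log\log n)$ for $n$ large.

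At each given input, $\theta_n(x)\to x^2$ almost surely. Nevertheless, for each $|t|<\frac12$, almost surely,
$$\dim\{x:\theta_n(x)\to x^2+t\}=1-k+k\sqrt{1-4t^2},\qquad \|\theta_n-\theta^*\|_\infty\to\frac{\sqrt{2k-1}}{2k}.$$
The limiting uniform error is $0.3$ with 5 neighbours and $0.14$ with 25 neighbours. With the same steps and $k_n=\lceil\log\log\log n\rceil$ for $n$ large, it is zero.

## 4. Conclusion and perspectives

A fixed number of neighbours is enough for consistency at a given input. Consistency at all inputs requires $k_n\to\infty$, and no rate of growth is needed. For bounded $k_n$, formula (2) measures the failure.

Three questions are not settled here. The null set in the lower bound of (2) may depend on $u$. The sets $E_{u^\pm}$ have dimension zero, and we do not decide whether they are empty. Finally, the number of updates is only of order $\log n$ when $k$ is fixed, so second order terms would be needed to use Corollary 2.1 at realistic budgets.

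## 5. Annexes: technical lemmas and proofs

The proof of Theorem 2.3 uses only the lemmas. The proof of Theorem 2.2 uses Theorem 2.3, and the last step of the proof of Theorem 2.1 uses Section 5.3.

### 5.1. Technical lemmas and notations

By A1, $cr^d\le\mu(B(x,r))\le Cr^d$ for $x\in\mathcal X$ and $r\le\operatorname{diam}\mathcal X$. For a bounded Borel function $\phi$ and $v\in(0,1)$, put
$$S^\phi_n(x)=\sum_{j\le n}I_j(x)\phi(U_j),\qquad\psi(\phi)=\int_0^1(e^\phi-1),\qquad\zeta^v_j(x)=I_j(x)\big(\alpha-\mathbf 1_{U_j\le v}\big).$$

Let $w_v$ equal $\rho(v)\frac{\alpha}{v}$ on $(0,v]$ and $\rho(v)\frac{1-\alpha}{1-v}$ on $(v,1)$. Let $\phi_v=\log w_v$ and $\lambda_v=\log\frac{v(1-\alpha)}{\alpha(1-v)}$, which has the sign of $v-\alpha$. Direct computation gives
$$\bar w_v=\rho(v),\qquad h(w_v)=-\psi(\phi_v)=1-\rho(v),\qquad S_n^{\phi_v}=\lambda_v\sum_{j\le n}\zeta_j^v.\tag{4}$$

Since $(\gamma_j)$ is nonincreasing, summation by parts shows that, for $L\ge0$,
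$$\sum_{a<j\le b}z_j\le L\ \text{ for all }b>a\quad\Longrightarrow\quad\sum_{a<j\le b}\gamma_jz_j\le\gamma_{a+1}L\ \text{ for all }b>a.\tag{5}$$

**Lemma 5.1.** *There is $C_0\ge1$ such that almost surely, for $n$ large,*
$$\sup_xr_n(x)\le\bar r_n:=C_0\Big(\frac{k_n+\log n}n\Big)^{1/d}.$$

*Proof.* Cover $\mathcal X$ by at most $Cn$ balls of radius $\bar r_n/2$ centred in $\mathcal X$. For $C_0$ and $n$ large, the number of $X_1,\dots,X_{n-1}$ in each ball has mean at least $32(k_n+\log n)$. By Chernoff's bound it is less than $k_n$ with probability at most $n^{-4}$. The Borel–Cantelli lemma concludes. □

**Lemma 5.2.** *For fixed $z$, the $I_j(z)$ are independent Bernoulli variables with parameters $p_j$, independent of the levels. In particular $N_n(z)\sim m_n$ almost surely. For $a\ge0$ and $y>0$,*
$$\mathbb P\big(\exists b>a:\ S^\phi_b(z)-S^\phi_a(z)\ge\psi(\phi)(m_b-m_a)+y\big)\le e^{-y}.$$

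*Proof.* The distances $\|X_j-z\|$ are i.i.d. with a continuous law. Their sequential ranks are therefore independent and uniform (Rényi [14]), and $I_j(z)=1$ means that the $j$-th rank is at most $k_j$. As $m_n\to\infty$, the strong law gives $N_n(z)\sim m_n$. Finally,
$$\mathbb E\,e^{I_j(z)\phi(U_j)}=1+p_j\psi(\phi)\le e^{p_j\psi(\phi)},$$
and the last claim is the maximal inequality for nonnegative supermartingales. □

For $\eta>0$, let $\delta_n=n^{-(1+\eta)/d}$, and fix a $\delta_n$-net $\mathcal N_n\subset\mathcal X$ with at most $Cn^{1+\eta}$ points.

**Lemma 5.3.** *Suppose that $(k_n)$ is bounded, or that $\eta=2d-1$. Almost surely, the number*
$$\#\{j\le n:I_j(x)\ne I_j(z)\}$$
*is bounded uniformly over $n$, $z\in\mathcal N_n$ and $x\in\mathcal X\cap B(z,\delta_n)$.*

*Proof.* The function $r_j$ is 1-Lipschitz when it is finite. Apart from the finitely many $j$ for which the bound of Lemma 5.1 fails, $I_j(x)\ne I_j(z)$ therefore implies the event
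$$B_j=\big\{r_j(z)\le\bar r_j,\ \ \big|\|X_j-z\|-r_j(z)\big|\le2\delta_n\big\},$$
which does not involve $x$. Since $\delta_n\le\bar r_j$ for $j\le n$, we have
$$\mathbb P(B_j\mid\mathcal F_{j-1})\le C\delta_n\bar r_j^{\,d-1}.$$

The sum of these bounds over $j\le n$ is $O(n^{-\eta/d}\log n)$ when $(k_n)$ is bounded, and $O(1/n)$ when $\eta=2d-1$. In both cases it is at most $n^{-c}$ for $n$ large. By successive conditioning, at least $D$ of the events $B_1,\dots,B_n$ occur with probability at most $n^{-cD}$. For $D$ large this is summable over $z\in\mathcal N_n$ and $n$. □

**Lemma 5.4.** *Let $k_n=k$ and $Z_n(x)=\big(S_n^\phi(x)-\psi(\phi)m_n\big)/\log n$. Almost surely, $\limsup_n\sup_xZ_n(x)\le1$ and, for all $t\in(0,1]$,*
$$\dim\{x:\limsup_nZ_n(x)\ge t\}\le d(1-t).$$

*Proof.* Fix rational $\eta,t'>0$, and let $n$ run over the powers of 2. Let $\mathcal B_n$ be the set of $z\in\mathcal N_n$ such that $S^\phi_j(z)-\psi(\phi)m_j\ge t'\log n$ for some $j$. Lemma 5.2 gives $\mathbb E|\mathcal B_n|\le Cn^{1+\eta-t'}$. By Lemma 5.3, for $n$ large, every $x$ with $Z_j(x)\ge t'+\eta$ for some $j\in(n/2,n]$ is within $\delta_n$ of $\mathcal B_n$.

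If $t'>1+\eta$, then $\mathcal B_n$ is eventually empty. This proves the first claim.

If $t'+\eta<t$, the set in the second claim is covered, for every $n_0$, by the balls $B(z,\delta_n)$ with $z\in\mathcal B_n$ and $n\ge n_0$. The sum $\sum_n|\mathcal B_n|\delta_n^\xi$ has finite mean whenever $\xi>d\big(1-t'/(1+\eta)\big)$. Let $\eta\to0$ and $t'\to t$. □

The next lemma is deterministic. A *solution* is a sequence of bounded functions that obeys the recursion in (1) from some rank on.

**Lemma 5.5.** *Let $E\subset\mathcal X$ satisfy $\sup_Er_n\to0$. Let $v\in(0,1)$ and $s\in\{-1,1\}$, and let $(\theta_n)$ be a solution.*

1) *For each $\eta>0$, all large $j$ and all $x\in E$,*
$$s\big(\theta_{j-1}(x)-q_v(x)\big)>\eta\quad\Longrightarrow\quad s\big(\theta_j(x)-\theta_{j-1}(x)\big)\le s\gamma_j\zeta_j^v(x).\tag{6}$$

2) *Let $c_j,e_j\ge0$ satisfy $\sum\gamma_jc_j=\infty$ and $\gamma_j(1+e_j)\to0$. Suppose that*
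$$\sum_{a<j\le b}\big(s\zeta^v_j(x)+c_j\big)\le e_a\qquad\text{for all large }a,\text{ all }b>a\text{ and all }x\in E.\tag{7}$$
*Then $\limsup_n\sup_{x\in E}s\big(\theta_n(x)-q_v(x)\big)\le0$.*

*Proof.* We treat $s=1$, the other case being symmetric. For $j$ large and $x\in E$, $I_j(x)=1$ implies $|q_v(X_j)-q_v(x)|<\eta$. If moreover $\theta_{j-1}(x)>q_v(x)+\eta$, then $U_j\le v$ implies $Y_j\le\theta_{j-1}(x)$. This is (6).

For part 2, choose $a_0$ beyond which (6), (7) and $\gamma_a(1+e_a)\le\eta$ hold. Suppose $a\ge a_0$ and $\theta_j(x)>q_v(x)+\eta$ for all $a\le j<n$. Then (5), (6) and (7) give
$$\theta_n(x)\le\theta_a(x)+\gamma_ae_a-\sum_{a<j\le n}\gamma_jc_j.\tag{8}$$
With $a=a_0$, the right side tends to $-\infty$ uniformly in $x$. So for $n$ large, independently of $x$, there is a last $i\in[a_0,n]$ with $\theta_i(x)\le q_v(x)+\eta$. Either $i=n$, or (8) applies with $a=i+1$ and $\theta_a(x)\le\theta_i(x)+\gamma_a$. In both cases $\theta_n(x)\le q_v(x)+2\eta$. □

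**Lemma 5.6.** *Assume* (P). *Let $x\in\mathcal X$, and let $\mathbb Q$ be a probability on $\Omega$ with the following properties.*

- *Almost surely $r_n(x)\to0$, and $N_n(x)/m_n$ has a limit in $(0,\infty)$.*
- *The successive levels accepted at $x$ are i.i.d., with a positive density whose $\alpha$-quantile is $u$.*

*Then $\mathbb Q$-almost surely, every solution satisfies $\theta_n(x)\to q_u(x)$.*

*Proof.* For small $c>0$, the partial sums of $cp_j-I_j(x)$ are bounded above. By (5) and (P), $\sum\gamma_jI_j(x)=\infty$.

Fix a rational $v\ne u$, and let $s$ be the sign of $v-u$. Let $U'_l$ be the accepted levels. The variables $z_l=s(\alpha-\mathbf 1_{U'_l\le v})$ are bounded and have negative mean, so $\mathbb E_{\mathbb Q}\,e^{\lambda(z_l+c)}\le1$ for some $\lambda,c>0$. The maximal inequality gives
$$\mathbb Q\Big(\sup_{i'>i}\sum_{i<l\le i'}(z_l+c)>\frac2\lambda\log i\Big)\le i^{-2}.$$
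Thus (7) holds almost surely with $E=\{x\}$, $c_j=cI_j(x)$ and $e_a=\frac2\lambda\log N_a(x)$. Condition (P) gives $\gamma_a(1+e_a)\to0$. Apply Lemma 5.5 and let $v$ tend to $u$ from both sides. □

The event used in this proof is defined by countably many conditions, whose constants depend only on the density. It is therefore jointly Borel in $(x,\omega)$.

**Lemma 5.7.** *Let $k_n=k$. Under $\mathbb Q^w_x$, the levels accepted at $x$ are i.i.d. with density $w/\bar w$, and almost surely*
$$N_n(x)\sim k\bar w\log n,\qquad r_n(x)=n^{-1/d+o(1)},\qquad M_n(x)=n^{kh(w)+o(1)}.$$

*Proof.* We omit $x$. Under $\mathbb Q_x^w$, given $\mathcal F_{n-1}$, observation $n$ is accepted with probability $P_n>0$. Given acceptance, $V_n/P_n$ and $U_n$ are independent with densities $\bar wt^{\bar w-1}$ and $w/\bar w$. Since $P_n$ changes only after an acceptance, there are infinitely many acceptance times $\tau_1<\tau_2<\cdots$. With $T_i=V_{\tau_i}/P_{\tau_i}$, the pairs $(T_i,U_{\tau_i})$ are i.i.d., and $-\log T_i$ is exponential with mean $1/\bar w$.

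Keep a list of the $k$ smallest values of $V_j$ seen so far, starting from $k$ copies of 1. After $i$ acceptances, its largest entry is $P^{(i)}:=P_{\tau_i+1}$. The next acceptance multiplies this entry by $T_{i+1}$ and leaves the others unchanged. The product of the list is therefore $T_1\cdots T_i$. For $i\ge k$, each entry has the form $T_lP_{\tau_l}\ge T_lP^{(i)}$ with $l\le i$. Hence
$$\Big(P^{(i)}\min_{l\le i}T_l\Big)^k\le T_1\cdots T_i\le\big(P^{(i)}\big)^k.$$
As $\log\min_{l\le i}T_l=o(i)$, the law of large numbers gives $-\log P^{(i)}\sim i/(k\bar w)$.

Given $\mathcal F_{\tau_i}$, the time $\tau_{i+1}-\tau_i$ is geometric with parameter $P^{(i)}$. By the Borel–Cantelli lemma, $i^{-2}\le P^{(i)}(\tau_{i+1}-\tau_i)\le i^2$ for $i$ large. It follows that $\log\tau_i\sim i/(k\bar w)$. This gives the estimate of $N_n$. It also gives $P_n=n^{-1+o(1)}$, and hence the estimate of $r_n$. Finally,
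$$\frac1i\log M_{\tau_i}\to\frac1{\bar w}\int_0^1 w\log w-\frac{\bar w-1}{\bar w}=\frac{h(w)}{\bar w},$$
and $M_n$ is constant between acceptances. □

### 5.2. Proof of Theorem 2.1: conditions for convergence

**5.2.1. Sufficiency.** The sufficiency of (P) follows from Lemmas 5.1, 5.2 and 5.6 with $\mathbb Q=\mathbb P$.

Assume (U). Fix $v\ne\alpha$ and take the nets with $\eta=2d-1$. Apply Lemma 5.2 with $\phi=\phi_v$ and $y=(2d+3)\log b$. The resulting probabilities are summable over $b$, $a<b$ and $z\in\mathcal N_b$. By Lemma 5.3 and (4), almost surely, for $b$ large, all $a<b$ and all $x$,
$$\lambda_v\sum_{a<j\le b}\zeta_j^v(x)\le-(1-\rho(v))(m_b-m_a)+(2d+4)\log b.$$

For $a$ large, $\log b\le\log a+2(m_b-m_a)/k_a$. Since $k_a\to\infty$, (7) holds on $E=\mathcal X$ with $s$ the sign of $v-\alpha$, $c_j=cp_j$ and $e_a=C\log a$. Apply Lemma 5.5 and let $v\to\alpha$ from both sides. The convergence is uniform because $q_v\to q_\alpha$ uniformly.

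**5.2.2. Necessity of the divergence of the series.** If $\sum\gamma_np_n<\infty$, then $\sum\gamma_nI_n(x)<\infty$ almost surely at any fixed $x$. This sum bounds $|\theta_n(x)-\theta_0|$ and does not depend on $\theta_0$. Convergence therefore fails for $\theta_0$ large.

**5.2.3. Necessity of $\gamma_n\log m_n\to0$ in part 1.** Fix $v\in(\alpha,1)$, and choose $\beta_0\in(0,\frac18]$ such that $(1-v)^{\beta_0}\ge e^{-1/10}$. A *run* at $x$ is a block of consecutive acceptances at $x$ whose levels all exceed $v$. Its *weight* is the sum of the corresponding steps.

If $\theta_n(x)\to\theta^*(x)$, then (6) with $s=-1$ shows that every sufficiently late run raises the iterate by at least $\alpha$ times its weight. So arbitrarily late runs with weights bounded away from zero prevent convergence to $\theta^*(x)$.

At a fixed $x$, the accepted levels are i.i.d. uniform. For $i$ large, those with numbers in $(i/2,i]$ contain at least $\sqrt i$ disjoint blocks of length $\lfloor\beta_0\log i\rfloor$. Each block is a run with probability at least $i^{-1/10}$. Almost surely, for all large $i$, one of them is a run.

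If $\gamma_n\log m_n\ge c$ for infinitely many $n$, take $i=N_n(x)\sim m_n$ for these $n$. We obtain arbitrarily late runs of weight at least $c\beta_0/2$.

**5.2.4. Necessity of $\gamma_n\log n\to0$ in part 2.** Suppose $\gamma_n\log n\ge c$ for all $n$ in an infinite set $\mathcal S$. Put $L_n=\lfloor\beta_0\log n\rfloor$. Let $R_n$ be the set of inputs having a run of length $L_n$ during the time interval $(\sqrt n,n]$. Fix an open ball $O\subset\mathcal X$.

We claim that there is a deterministic finite set $\mathcal Z_n\subset O$ with the following property. With probability tending to one, the inputs determine $\lfloor n^{1/5}\rfloor$ disjoint subsets of $(\sqrt n,n]$, each consisting of $L_n$ consecutive acceptance times at a point of $\mathcal Z_n$.

- If $k_{\lfloor n/2\rfloor}\ge n^{1/4}$, one point suffices. Its number of acceptances in $(n/2,n]$ has mean at least $n^{1/4}/2$. By Lemma 5.2 and Chebyshev's inequality, this number exceeds $L_nn^{1/5}$ with probability tending to one.

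- Otherwise, $\bar r_j\le Cn^{-1/(4d)}$ for $\sqrt n<j\le n/2$. Choose $2\lfloor n^{1/5}\rfloor$ points of $O$ whose mutual distances are at least a constant times $n^{-1/(5d)}$. By Lemma 5.1, with probability tending to one, their sets of acceptance times in $(\sqrt n,n/2]$ are disjoint. Each set has mean size at least $\frac14\log n$, so it has fewer than $L_n$ elements with probability $O(1/\log n)$. By Markov's inequality, with probability tending to one, at least half of these sets are large enough.

This proves the claim. Given the inputs, none of these blocks is a run with probability at most $(1-n^{-1/10})^{\lfloor n^{1/5}\rfloor}$, which tends to 0. Thus $\mathbb P(R_n\cap\mathcal Z_n\neq\emptyset)\to1$.

The distances from a deterministic point to the $X_j$ are almost surely distinct, so $I_1,\dots,I_n$ are constant near each point of $\mathcal Z_n$. Let $O$ range over a countable base. Then almost surely, for every $n_0$, the open set
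$$\bigcup_{n\in\mathcal S,\ n\ge n_0}\operatorname{int}R_n$$
is dense in $\mathcal X$. By Baire's theorem, some $x$ belongs to $R_n$ for infinitely many $n\in\mathcal S$. This input has arbitrarily late runs of weight at least $c\beta_0/2$, so $\theta_n(x)\not\to\theta^*(x)$.

**5.2.5. Necessity of $k_n\to\infty$.** Suppose that the first two conditions of (U) hold and that $k_n=k$ for $n$ large. Then (P) holds for the constant sequence $k$, and $(\theta_n)$ is a solution for that sequence. Take $u\ne\alpha$ close to $\alpha$. Section 5.3.2 shows that almost surely there are inputs at which every solution converges to $q_u(x)\neq\theta^*(x)$. □

### 5.3. Proof of Theorem 2.2: dimension of the exceptional sets

**5.3.1. Upper bound.** Let $u\ne\alpha$, let $s$ be the sign of $u-\alpha$, and let $v$ be a rational strictly between $\alpha$ and $u$. If $x\in E_u$, then (6) applies at $x$ for all large $j$.

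Suppose that $\limsup S_n^{\phi_v}(x)/\log n<0$. By (4) and $m_n\sim k\log n$, the partial sums of $s\zeta_j^v(x)+cp_j$ are bounded above for some $c>0$. By (5) and (P), $\sum_{j\le n}s\gamma_j\zeta_j^v(x)\to-\infty$. Then (6) gives $s\theta_n(x)\to-\infty$, which is impossible.

Every $x\in E_u$ thus satisfies $\limsup Z_n(x)\ge k(1-\rho(v))$, with $\phi=\phi_v$. By Lemma 5.4, $\dim E_u\le d\,[1-k(1-\rho(v))]$, and $E_u$ is empty if this number is negative. Let $v\to u$. Only countably many null sets were used, and they depend neither on $u$ nor on $\theta_0$.

**5.3.2. Lower bound.** Suppose $k(1-\rho(u))<1$, and take $w=w_u$. The density $w/\bar w$ has $\alpha$-quantile $u$. By Lemmas 5.6 and 5.7, there is a Borel set $A\subset\mathcal X\times\Omega$, whose sections have full $\mathbb Q_x^w$-measure, on which every solution converges at $x$ to $q_u(x)$. Since $h(w)=1-\rho(u)$, Theorem 2.3 gives the lower bound. □

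### 5.4. Proof of Corollary 2.1: limit of the uniform error

Let $v\notin[u^-,u^+]$, and let $s$ be the sign of $v-\alpha$. Then $k(1-\rho(v))>1$. Apply Lemma 5.4 to $\phi_v$ and to $\phi=1$. For $n$ large and all $x$,
$$s\sum_{j\le n}\zeta_j^v(x)\le-cm_n,\qquad\Big|\sum_{j\le n}\zeta_j^v(x)\Big|\le N_n(x)\le C\log n.$$
Use the first bound at time $b$ and the second at time $a$. This gives (7) on $\mathcal X$, with $c_j=cp_j$ and $e_a=C\log a$. By Lemma 5.5, letting $v\to u^\pm$,
$$q_{u^-}-o(1)\le\theta_n\le q_{u^+}+o(1)\quad\text{uniformly on }\mathcal X.$$

Conversely, $E_u$ is dense for every rational $u\in(u^-,u^+)$. By continuity, $\liminf\|\theta_n-\theta^*\|_\infty\ge\|q_u-\theta^*\|_\infty$. Let $u\to u^\pm$. □

### 5.5. Proof of Theorem 2.3: construction of exceptional inputs

By countability, it suffices to prove the bound inside a fixed closed ball contained in $\mathcal X$. Let $\sigma$ be the uniform probability on this ball, and put $\nu_n(dx)=M_n(x)\sigma(dx)$. For each continuous $f\ge0$, $\nu_n(f)$ is a nonnegative martingale. So almost surely $\nu_n$ converges weakly to a finite measure $\nu$ on the ball.

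**5.5.1. Truncation.** Fix $0<\xi<d(1-kh(w))$. Choose $\kappa>kh(w)$ and $0<\kappa'<1/d$ such that $\xi+\kappa/\kappa'<d$. For $n\ge N$, set
$$\widetilde M_n(x)=M_n(x)\,\mathbf 1\big\{M_j(x)\le j^\kappa\text{ and }r_{j+1}(x)\le j^{-\kappa'}\text{ for all }N\le j\le n\big\}.$$
This is a nonnegative supermartingale. The measures $\tilde\nu_n=\widetilde M_n\sigma$ therefore converge weakly to a measure $\tilde\nu^N\le\nu$. For all $n\ge N$,
$$\mathbb E(\nu_n-\tilde\nu_n)(\mathcal X)\le\epsilon_N:=\int\mathbb Q^w_x\big(\exists j\ge N:\ M_j(x)>j^\kappa\text{ or }r_{j+1}(x)>j^{-\kappa'}\big)\,\sigma(dx).\tag{9}$$
By Lemma 5.7 and dominated convergence, $\epsilon_N\to0$.

**5.5.2. Second moment.** For $x\ne y$, let $\ell=\max\big(N,\lceil(3/\|x-y\|)^{1/\kappa'}\rceil\big)$. We show that, for all $n\ge N$,
$$\mathbb E\big[\widetilde M_n(x)\widetilde M_n(y)\big]\le\ell^\kappa\le C_N\|x-y\|^{-\kappa/\kappa'}.\tag{10}$$
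For $n\le\ell$, this follows from $\widetilde M_n(y)\le\ell^\kappa$ and $\mathbb EM_n(x)=1$.

For $n>\ell$, we have
$$\widetilde M_n(x)\widetilde M_n(y)\le\widetilde M_\ell(x)\widetilde M_\ell(y)\prod_{\ell<j\le n}\Lambda_j(x)\Lambda_j(y).$$
As $k$ is constant, the radii $r_j$ are nonincreasing in $j$. On the event $\{\widetilde M_\ell(x)\widetilde M_\ell(y)>0\}\in\mathcal F_\ell$, both $r_j(x)$ and $r_j(y)$ are thus at most $\|x-y\|/3$ for all $j>\ell$. No such observation is accepted at both points, so
$$\Lambda_j(x)\Lambda_j(y)=\Lambda_j(x)+\Lambda_j(y)-1.$$
The right side has conditional mean one given $\mathcal F_{j-1}$. Successive conditioning reduces (10) to the case $n=\ell$.

**5.5.3. Energy.** By (10) and the choice of exponents,
$$\sup_{n\ge N}\ \mathbb E\iint\|x-y\|^{-\xi}\,\tilde\nu_n(dx)\,\tilde\nu_n(dy)<\infty.\tag{11}$$
By lower semicontinuity and Fatou's lemma, $\tilde\nu^N$ has finite $\xi$-energy almost surely. It therefore gives no mass to Borel sets of dimension less than $\xi$, by Frostman's energy criterion.

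By (9) and Fatou's lemma, $\inf_N(\nu-\tilde\nu^N)(\mathcal X)=0$ almost surely. So $\nu$ gives no mass to these sets either. In particular, $\nu$ has no atoms.

**5.5.4. The measure $\nu$ is carried by the section of $A$.** By (11), $\tilde\nu_n(\mathcal X)$ is bounded in $L^2$ for each $N$. Together with (9), this shows that $\nu_n(\mathcal X)$ is uniformly integrable. For continuous $f$ and $G\in\mathcal F_n$, it follows that
$$\mathbb E[\nu(f)\mathbf 1_G]=\mathbb E[\nu_n(f)\mathbf 1_G]=\int f(x)\,\mathbb Q^w_x(G)\,\sigma(dx).$$
By the monotone class theorem, the measures $\mathbb P(d\omega)\nu_\omega(dx)$ and $\sigma(dx)\mathbb Q_x^w(d\omega)$ coincide. Hence $\mathbb E\nu(\mathcal X)=1$, and almost surely $\nu$ is carried by $\{x:(x,\omega)\in A\}$.

**5.5.5. The measure $\nu$ is almost surely nonzero.** Use primes for the objects built from the shifted sample $(X_{n+1},U_{n+1})_{n\ge1}$. Fix $\delta>0$. By Lemma 5.1, there is a random $n_0$ such that $\sup_xr'_{n-1}(x)<\delta$ for all $n>n_0$. If $\|x-X_1\|>\delta$ and $n>n_0$, then $r_n(x)=r'_{n-1}(x)$, and so $\Lambda_n(x)=\Lambda'_{n-1}(x)$.

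Consider the relatively open set
$$\{x\in\mathcal X:\|x-X_1\|>\delta\}\setminus\{X_2,\dots,X_{n_0}\}.$$
On this set, the ratio $M_n(x)/M'_{n-1}(x)$ does not depend on $n\ge n_0$. By (3), it is locally bounded above and away from zero. So $\nu$ vanishes on this set if and only if $\nu'$ does.

Neither measure has atoms. Letting $\delta\to0$, we find that $\nu=0$ if and only if $\nu'=0$, almost surely. The shift of an i.i.d. sequence is ergodic, so $\mathbb P(\nu=0)\in\{0,1\}$. Since $\mathbb E\nu(\mathcal X)=1$, this probability is 0.

Almost surely, the section of $A$ in the ball thus has positive $\nu$-measure, and hence dimension at least $\xi$. Let $\xi$ increase to $d(1-kh(w))$. □

### 5.6. Proof of Corollary 2.2: local rules

Let $u\ne\alpha$ satisfy $kK(\alpha,u)<1$, and take $w=w_u/\rho(u)$. Then $\bar w=1$ and $h(w)=K(\alpha,u)$. Under $\mathbb Q_x^w$, the inputs keep their original law. Given the inputs, the levels accepted at $x$ are independent with density $w$.

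Let $W$ be the distribution function of $w$, so that $W(u)=\alpha$. The code with quantiles $q'_t=q_{W^{-1}(t)}$ satisfies A2. Under $\mathbb Q_x^w$, the sequence of triples accepted at $x$ has exactly the law that it has under $\mathbb P$ for this second code. By hypothesis, $\hat\theta_n(x)\to q'_\alpha(x)=q_u(x)$ holds $\mathbb Q_x^w$-almost surely.

By Theorem 2.3, this convergence holds $\mathbb P$-almost surely on a set of dimension at least $d(1-kK(\alpha,u))$. Let $u\to\alpha$ along a sequence. □

### 5.7. Proof of Corollary 2.3: number and law of the accepted levels

For part 1, let $c$ be a positive solution of the equation. Lemma 5.4 with the constant function $\phi=\log(c/k)$ gives, uniformly in $x$,
$$\log(c/k)\,N_n(x)\le(1+c-k+o(1))\log n=\big(c\log(c/k)+o(1)\big)\log n.$$
For $c=c_k^+>k$, this bounds the maximum from above. For $c=c_k^-<k$, it bounds the minimum from below. The remaining case $c_1^-=0$ needs no such bound.

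If $c_k^-<c<c_k^+$, the constant function $w=c/k$ satisfies $kh(w)<1$. By Theorem 2.3 and Lemma 5.7, almost surely some input has $N_n(x)\sim c\log n$. Letting $c\to c_k^\pm$ gives the opposite bounds.

For part 2, the lower bound follows from Theorem 2.3 and Lemma 5.7 with $w=e^{-H}\pi$, for which $h(w)=1-e^{-H}$.

For the upper bound, fix $\eta>0$. Truncate $\log\pi-H+\eta$ and approximate the result boundedly, almost everywhere, by continuous functions. This gives a continuous $\phi$ on $[0,1]$ with
$$\int\phi\,\pi>0,\qquad\int e^\phi\le e^{2\eta-H}.$$
At any input where the empirical law converges to $\pi$, we have $S^\phi_n(x)\ge0$ for $n$ large. Hence $\limsup Z_n(x)\ge k(1-e^{2\eta-H})$. Apply Lemma 5.4 and let $\eta\to0$. □
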